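# A short proof of the single level reduction for hierarchical multi-criteria bi-level problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proton treatment plan can be judged first by its physical dose and then by its linear energy transfer. Schubert and Teichert modeled this priority as a hierarchical multi-criteria bi-level problem. Their main theorem identifies its Pareto front with that of a single level problem, under a feasibility assumption.

We prove this theorem in a few lines by working in objective space. It suffices that every feasible lower level value is equaled or dominated by one for which the upper level is feasible. This covers upper level feasibility at all feasible lower level points. It also covers feasibility at all efficient points, given the domination property that the original proof uses tacitly. An example shows that this property cannot simply be omitted.

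We also give a short proof that the fronts of their approximation cones converge in the set-theoretic sense, under their boundary assumption and without convexity. A second example shows that Hausdorff convergence can fail.

**Short running title**— A short proof of the single level reduction

**Keywords**— bi-level optimization, multi-criteria optimization, domination cone, lexicographic order

## 1 Introduction

Radiation therapy planning weighs the irradiation of a tumor against damage to nearby organs, which makes it a multi-criteria problem. For protons, the damage also depends on the linear energy transfer (LET). In [Unkelbach et al., 2016], a plan is first optimized for dose and then reoptimized for LET. Schubert and Teichert allow several criteria in both steps [Schubert and Teichert, 2023]. With a set $X$ of plans, dose objectives $F$ and LET-based objectives $\phi$, their model is

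$$
\begin{aligned}
\min_{x\in X}\quad & \phi(x)\\
s.t.\quad & F(x)\le F(z^*),\\
& z^*\in\operatorname{argmin}\{F(z):z\in X\}.
\end{aligned}\tag{1}
$$

Their main result, Theorem 2.1, reduces a class of problems containing (1) to single level problems with a special domination cone. In this work, we simplify its proof.

Reductions of this kind go back to [Fliege and Vicente, 2006], where the solutions of a bi-level problem with scalar objectives are described as non-dominated points of an order relation. Upper level constraints involving the lower level variable were treated in [Ivanenko and Plyasunov, 2008].

Ruuska, Miettinen and Wiecek [Ruuska et al., 2012] allowed vector-valued objectives and gave sufficient conditions for a binary relation to produce the bi-level solutions. Schubert and Teichert obtained an explicit convex cone for hierarchical problems, in which the upper level depends on the lower level only through its objective value.

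The order induced by this cone is the lexicographic product of the orders of the two levels. It is well known that a pair is minimal in such a product exactly if its leading component is minimal and its other component is minimal among the ties. This appears, for example, as the decomposition of prioritized database preferences in [Kießling, 2002]. We claim no novelty for this fact, and we verify it where it is used. Our contribution is to apply it in objective space, where the rest of the theorem takes one set inclusion and one use of transitivity.

The only earlier proof known to us is the one in the preprint of September 2023, to which all numbering and comments refer. We were not able to consult the journal version or a related doctoral thesis, both from 2025.

Section 2 contains the definitions and the proof of the reduction theorem. It also treats the accompanying convergence theorem, for set-theoretic limits and under the original boundary assumption. Each of the two original statements admits a stronger reading that is false, and Section 3 gives the counterexamples. Section 4 compares the proofs. No result from the literature is used in our arguments.

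## 2 Materials and Methods

### 2.1 Terms and Definitions

Sums of sets are Minkowski sums, $bnd$ denotes the boundary, and $\le$ is meant entrywise. A cone $C$ is *proper* if it is convex, pointed ($0\in C$) and salient ($C\cap -C\subseteq\{0\}$).

**Definition 2.1.** *For a cone $C$, write $a\preccurlyeq_C b$ if $b-a\in C$. Write $a\prec_C b$, and say that $a$ dominates $b$, if $b-a\in C\setminus\{0\}$. The non-dominated points of a set $M$ form the set*

$$\operatorname{Min}_C M=\{b\in M:\text{ there is no }a\in M\text{ with }a\prec_C b\}.$$

For a proper cone, transitivity holds in the form

$$a\preccurlyeq_C b\prec_C c\quad\Longrightarrow\quad a\prec_C c.\tag{2}$$

Indeed, $c-a=(c-b)+(b-a)\in C$, and $c=a$ would put the nonzero vector $c-b$ in $C\cap -C$.

The next two definitions are from [Schubert and Teichert, 2023]. The variables $x_u$ and $x_l$ range over arbitrary sets. The objectives $\phi$ and $F$ take values in $\mathbb R^U$ and $\mathbb R^L$, ordered by proper cones $C_U$ and $C_L$. The constraint functions $\psi$ and $G$ are vector-valued. No continuity or convexity is assumed.

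**Definition 2.2.** *The hierarchical bi-level problem is*

$$
\begin{aligned}
C_U-\min_{x_u}\quad&\phi(x_u)\\
s.t.\quad&\psi(x_u,F(x_l))\le0,\\
&x_l\in C_L-\operatorname{argmin}\{F(z):G(z)\le0\}.
\end{aligned}\tag{HBP}
$$

*Here an efficient $x_l$ is chosen first, and the upper level is solved for this choice.*

**Definition 2.3.** *Its single level reduction is*

$$
\begin{aligned}
C_{SLR}-\min_{x_u,x_l}\quad&(\phi(x_u),F(x_l))\\
s.t.\quad&\psi(x_u,F(x_l))\le0,\quad G(x_l)\le0,
\end{aligned}\tag{SLR}
$$

*where*

$$C_{SLR}=\{(u,l): l\in C_L\setminus\{0\}\ \text{ or }\ (l=0,\ u\in C_U)\}.\tag{3}$$

Both problems can be described by three kinds of sets:

$$
\begin{aligned}
Y&=\{F(x_l):G(x_l)\le0\}&&\text{(the lower level values)},\\
\Phi(l)&=\{\phi(x_u):\psi(x_u,l)\le0\}&&\text{(the upper level values available at }l),\\
A&=\{l\in Y:\Phi(l)\ne\emptyset\}&&\text{(the values with a feasible upper level)}.
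\end{aligned}
$$

The image of (SLR) is $S=\{(u,l):l\in Y,\ u\in\Phi(l)\}$, and its projection on the lower level is $A$. By definition, the two Pareto fronts are

$$
P_{SLR}=\operatorname{Min}_{C_{SLR}}S,\qquad
P_{HBP}=\{(u,l):l\in\operatorname{Min}_{C_L}Y,\ u\in\operatorname{Min}_{C_U}\Phi(l)\}.\tag{4}
$$

We record the chosen lower level value in $P_{HBP}$. Thus $(u,l)\in P_{HBP}$ says that $u$ is a Pareto point of (HBP) obtained for the lower level solution $l$. The two parts of the original theorem are then the two inclusions between the sets in (4).

### 2.2 Theoretical properties of the single level reduction

One of the inclusions needs a feasibility assumption. We use the following one:

$$\text{for every }y\in Y\text{ there is an }a\in A\text{ with }a\preccurlyeq_{C_L}y.\tag{H}$$

The original theorem asks for a feasible upper level "for any $x_l^*$". This can be read in two ways.

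**(a)** *The upper level is feasible for every feasible $x_l$.* Then (H) holds with $a=y$. Problem (1) is always of this kind, since one can take $x_u=x_l$.

**(b)** *The upper level is feasible for every efficient $x_l$.* This is the reading used in the original proof and in the comment following it. After its equation (7), that proof picks a Pareto optimal point below a dominated one. It thereby assumes the *domination property*: each $y\in Y$ has an $a\in\operatorname{Min}_{C_L}Y$ with $a\preccurlyeq_{C_L}y$. By (b), this $a$ lies in $A$, so (H) holds. With (b) alone the inclusion is false (Section 3.1).

The domination property holds, for instance, if $Y$ is compact and $C_L=\mathbb R^L_{\ge0}$: minimize the sum of the coordinates over $\{a\in Y:a\le y\}$.

**Theorem 2.1.** *Let $C_U$ and $C_L$ be proper cones.*

*i. If (H) holds, then $P_{SLR}\subseteq P_{HBP}$. In particular, this is true under (a), and under (b) together with the domination property.*

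*ii. Without further assumptions, $P_{HBP}\subseteq P_{SLR}$.*

*Proof.* Both fronts lie in $S$, so fix $(u,l)\in S$. By (3), a point $(u',l')\in S$ dominates $(u,l)$ exactly if $l'\prec_{C_L}l$, or $l'=l$ and $u'\prec_{C_U}u$. The values $l'$ that occur in $S$ are those of $A$. Hence, by (4),

$$(u,l)\in P_{SLR}\iff u\in\operatorname{Min}_{C_U}\Phi(l)\ \text{ and no point of }A\text{ dominates }l,\tag{5}$$

$$(u,l)\in P_{HBP}\iff u\in\operatorname{Min}_{C_U}\Phi(l)\ \text{ and no point of }Y\text{ dominates }l.\tag{6}$$

Since $A\subseteq Y$, part ii follows. If some $y\in Y$ dominates $l$, then (H) gives an $a\in A$ with $a\preccurlyeq_{C_L}y\prec_{C_L}l$, and $a$ dominates $l$ by (2). This proves part i. $\square$

The same two equivalences determine exactly when the reduction is valid.

**Corollary 1.** *For proper cones $C_U$ and $C_L$, one always has*

$$P_{HBP}=\{(u,l)\in P_{SLR}:l\in\operatorname{Min}_{C_L}Y\}.$$

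*For fixed $F$, $G$ and $\psi$, the fronts agree for every $\phi$ if and only if $\operatorname{Min}_{C_L}A\subseteq\operatorname{Min}_{C_L}Y$.*

*Proof.* The identity follows from (5), (6) and $A\subseteq Y$. By (5), each $(u,l)\in P_{SLR}$ has $l\in\operatorname{Min}_{C_L}A$, so the stated inclusion is sufficient. For $\phi\equiv0$ we get $P_{SLR}=\{0\}\times\operatorname{Min}_{C_L}A$, so it is necessary. $\square$

### 2.3 Approximating the single level reduction

This section treats the second theorem of [Schubert and Teichert, 2023] and is not needed for Theorem 2.1. Let $C_U=\mathbb R^U_{\ge0}$ and $C_L=\mathbb R^L_{\ge0}$. For computations, Schubert and Teichert replace $C_{SLR}$ by the following cone.

**Definition 2.4.** *For a matrix $\mathcal E\in\mathbb R^{L\times U}_{>0}$, the approximation cone and its front are*

$$
C_{B(\mathcal E)}=\{(\lambda_u-\lambda_B,\ \lambda_l+\mathcal E\lambda_B):\lambda_u,\lambda_B\in\mathbb R^U_{\ge0},\ \lambda_l\in\mathbb R^L_{\ge0}\},\qquad
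P_{\mathcal E}=\operatorname{Min}_{C_{B(\mathcal E)}}S.
$$

The multipliers can be eliminated. We defer the verification to the appendix.

**Lemma 1.** *A vector $b=(b_u,b_l)$ lies in $C_{B(\mathcal E)}$ if and only if $b_l\ge\mathcal E b_u^-$, where $b_u^-=\max\{-b_u,0\}$ entrywise.*

Call $b$ *critical* if $b_u$ has a negative entry and $b_l$ has both a positive entry and a zero entry. The original convergence theorem is stated under the standing assumption introduced in Lemma 3 of that paper. We take the lower level image in it to be the projection $A$ of $S$. Under (H) one may equally take $Y$, since then $A+C_L=Y+C_L$. We need the assumption for only one matrix.

**(B)** *For some $\mathcal E_0\in\mathbb R^{L\times U}_{>0}$, there are no $z,v\in bnd(S+C_{B(\mathcal E_0)})$ such that $v-z$ is critical and $v_l\in bnd(A+C_L)$.*

Our proof also works under an alternative assumption. A point of $A$ is *weakly non-dominated* if no point of $A$ is strictly smaller in every entry.

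**(W)** *Every weakly non-dominated point of $A$ is non-dominated in $A$.*

Both assumptions hold trivially if $L=1$.

**Theorem 2.2.** *Let $C_U$ and $C_L$ be the nonnegative orthants, assume (B) or (W), and let $\mathcal E_n\to\mathbf 0$ be positive matrices. Then $P_{\mathcal E_n}$ converges to $P_{SLR}$ in the set-theoretic sense. More precisely, each point of $P_{SLR}$ lies in every $P_{\mathcal E_n}$, and any other point lies in $P_{\mathcal E_n}$ for only finitely many $n$.*

*Proof.* By Lemma 1, every $b\in C_{B(\mathcal E)}$ has $b_l\ge0$, and $b_l=0$ forces $b_u\ge0$. So $C_{B(\mathcal E)}\subseteq C_{SLR}$, and hence $P_{SLR}\subseteq P_{\mathcal E}$.

Now let $v\in S\setminus P_{SLR}$, and pick $z\in S$ with $b=v-z\in C_{SLR}\setminus\{0\}$. In particular $b_l\ge0$. If $z$ can be chosen so that $b_u\ge0$, or so that all entries of $b_l$ are positive, then $b_l\ge\mathcal E_nb_u^-$ for all large $n$. For these $n$ we have $v\notin P_{\mathcal E_n}$, as required.

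Suppose that there is no such choice. Then $b_l$ has a zero entry, and $b_u$ has a negative entry, which forces $b_l\neq0$. So $b$ is critical. Moreover, $v_l$ is weakly non-dominated in $A$, because a strictly smaller point of $A$ would be the lower part of a suitable $z$. Since $z_l$ dominates $v_l$, assumption (W) fails.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^L$ and $t>0$. As $v_l$ is weakly non-dominated and $z_l\le v_l$, neither $v_l-t\mathbf 1$ nor $z_l-t\mathbf 1$ lies in $A+C_L$. This set contains the lower level projection of $S+C_{B(\mathcal E_0)}$, so neither $v-(0,t\mathbf 1)$ nor $z-(0,t\mathbf 1)$ lies in $S+C_{B(\mathcal E_0)}$. Letting $t\to0$ gives $z,v\in bnd(S+C_{B(\mathcal E_0)})$ and $v_l\in bnd(A+C_L)$. Thus (B) fails as well, a contradiction. $\square$

## 3 Results

In this section, two examples mark the limits of the theorems. In both, $C_U$ and $C_L$ are nonnegative orthants, and (SLR) is a convex problem.

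### 3.1 A case without the domination property

We show that (b) alone does not imply $P_{SLR}\subseteq P_{HBP}$. For $z\in\mathbb R^3$, let $F(z)=(z_1,z_2)$, with the convex constraints

$$\sqrt{4(1-z_2)^2+(z_1-z_3)^2}-z_1-z_3\le0,\qquad -z_2\le0.$$

They are equivalent to $z\ge0$ and $(1-z_2)^2\le z_1z_3$. Therefore

$$Y=\{(0,1)\}\cup\big((0,\infty)\times[0,\infty)\big),\qquad\operatorname{Min}_{C_L}Y=\{(0,1)\}.$$

In the upper level, take $x_u\in\mathbb R$, $\phi\equiv0$ and $\psi(x_u,l)=1-l_1-l_2$. Then $A=\{l\in Y:l_1+l_2\ge1\}$ contains $(0,1)$, so (b) holds.

The point $(1,0)$ minimizes $l_1+l_2$ on $A$, so it is non-dominated in $A$. In $Y$, it is dominated by $(\tfrac12,0)$. By (5) and (6), the point $(0,(1,0))$ lies in $P_{SLR}$ but not in $P_{HBP}$.

### 3.2 A case without Hausdorff convergence

The original proof of the convergence theorem begins with the limit of a decreasing sequence of sets, which is covered by our Theorem 2.2. It then asserts that the Hausdorff distance to $P_{SLR}$ also tends to zero. This stronger assertion is false. Our example adapts the classical construction of a compact convex set whose efficient set is not closed, usually attributed to [Arrow et al., 1953]. A related instability of lexicographic optima appears in [Abernethy et al., 2024].

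Let $U=2$ and $L=1$, so that (B) and (W) hold. Let $K\subset\mathbb R^3$ be the convex hull of the origin and the points

$$p_s=(-s,1,s^2),\qquad0\le s\le1.$$

This set is compact. Take $F(x_l)=x_l$ on $[0,1]$, $\phi(x_u)=x_u$ on $\mathbb R^2$, and $\psi(x_u,l)=\operatorname{dist}((x_u,l),K)$. Then $S=K$, $A=Y=[0,1]$ and $\Phi(0)=\{0\}\times[0,1]$. By (5), $P_{SLR}=\{0\}$.

Given any positive $\mathcal E=(\epsilon_1,\epsilon_2)$, choose $t\in(0,1]$ with $2t<\epsilon_1$ and $t^2/2<\epsilon_2$, and set

$$w(u,l)=2t\,u_1+\tfrac{t^2}{2}\,u_2+l.$$

The cone $C_{B(\mathcal E)}$ is generated by the three unit vectors, $(-1,0,\epsilon_1)$ and $(0,-1,\epsilon_2)$. The linear function $w$ is positive on each generator, hence on $C_{B(\mathcal E)}\setminus\{0\}$. So every minimizer of $w$ on $S$ belongs to $P_{\mathcal E}$.

Since $w(0)=0$ and $w(p_s)=(s-t)^2-t^2/2$, the point $p_t$ is such a minimizer. As $\|p_t\|\ge1$, the Hausdorff distance between $P_{\mathcal E}$ and $P_{SLR}$ is at least $1$ for every $\mathcal E$.

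## 4 Discussion

In this work, we derived the single level reduction from the equivalences (5) and (6), which differ only in the set against which $l$ is compared.

The original proof works with decision variables. For part i, it introduces an auxiliary optimization problem and an auxiliary solution set, compares them by contradiction, and then checks upper level optimality. For part ii, it excludes the two kinds of dominating points in turn, with a further case for distinct lower level solutions that have the same value. In objective space, this last case does not arise. Upper level optimality needs no argument, as it is the same condition in (5) and (6). The auxiliary problems are replaced by the chain $a\preccurlyeq_{C_L}y\prec_{C_L}l$.

The shorter proof also uses less. Its only order-theoretic ingredient is (2) for the lower level. It does not need the lemma that $C_{SLR}$ is proper, nor any property of the upper level relation. In particular, it applies unchanged if upper level dominance additionally requires a strict decrease in some coordinate, as in formulas (4c) and (5d) of the original paper.

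Finally, Schubert and Teichert ask whether approximation cones can be used for non-convex problems. Under (B) or (W), Theorem 2.2 answers this positively for set-theoretic convergence. By Section 3.2, a uniform bound on the distance to the true front requires more than convexity and compactness.

## 5 Appendix

### 5.1 Proof of Lemma 1

*Proof.* Solving for $\lambda_u$ and $\lambda_l$ shows that $b\in C_{B(\mathcal E)}$ exactly if some $\lambda_B\ge0$ satisfies $b_u+\lambda_B\ge0$ and $b_l\ge\mathcal E\lambda_B$. The first two inequalities together say that $\lambda_B\ge b_u^-$. Since $\mathcal E$ has positive entries, the third holds for some such $\lambda_B$ if and only if it holds for $\lambda_B=b_u^-$. $\square$
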